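# Inferring Phylogenies from Logarithmically Many Genes: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Adkins showed that a phylogeny on $n$ taxa can be inferred in polynomial time from the orders of $O(\log n)$ genes that evolve by random inversions along short edges. We give a short, self-contained proof.

Our algorithm greedily joins trees that pass a simple test. It then starts over, keeping the trees it built as evidence. After $\lceil\log_2 n\rceil$ rounds it has the correct tree with high probability. It estimates no distances, and its analysis consists of three one-sided tail bounds and an induction on the rounds.

## 1 Introduction

A *phylogeny* is a tree that records how present-day species, or *taxa*, descend from common ancestors. One source of evidence about this tree is the order of the genes on a chromosome, which changes when a segment is inverted.

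We use the inversion-only form of the Nadeau-Taylor model [NT84] studied by Adkins [Adk10]. Every genome has $N$ genes, and $D(e)N$ random inversions occur along each edge $e$ of the tree. Only the genomes at the leaves are observed.

**Theorem 1.** *For every $0<f\le 0.01$ there are a constant $N_0$ and a deterministic algorithm with running time $O(n^2N\log n)$ such that the following holds. Let $T$ be a binary tree with $n$ leaves and $f\le D(e)\le 0.01$ on every edge, and let $N\ge N_0$. Given the genomes at the leaves, the algorithm outputs the unrooted tree $T$ with probability at least*
$$1-20n^2\exp(-f^2N/5000).$$

Thus $N=O(\log n)$ genes give failure probability $n^{-3}$, or any other fixed inverse power of $n$. This contains the main theorem of [Adk10], which is announced at the start of Chapter 4 and established in Section 4.8 for $f<D(e)<0.003$. As in that work, $f$ is a constant. Our coefficient of $\log n$ is $O(f^{-2})$, while our threshold $N_0$ is exponential in $1/f$.

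## 2 Our Approach

The proof in [Adk10], the only earlier one we know, estimates distances between learned ancestral genomes. It needs two-sided concentration bounds, obtained from negative association, a martingale, and separate recursive analyses of accidental and recreated adjacencies. It then verifies the four-point method for these distances, and finally appeals to the correctness proof of the tree-merging algorithm of Mihaescu, Hill, and Rao [MHR08]. We use none of these results. The only outside fact in our proof is Hoeffding's lemma.

There are two ideas. First, if no adjacency ever arose twice, then an adjacency present at two nodes would be present at every node between them. We restore this property exactly, for nearby nodes, by adding a few adjacencies to each genome. It follows that every set we learn lies inside one enlarged genome, *even if it is learned from an incorrect tree*.

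Second, because such sets are harmless, the algorithm need not keep its forest correct. It makes mistakes and starts over. Trees from one round prevent wrong joins in the next, and the size of the subtrees that are nearly recovered doubles each time.

## 3 Definitions and Notation

Each gene has two *ends*, and an *adjacency* is an unordered pair of ends. A *genome* is a signed circular order of the $N$ genes. We identify it with its set of $N$ adjacencies, which is a perfect matching of the $2N$ ends.

A random *inversion* *cuts* one of the $\binom N2$ pairs of adjacencies, chosen uniformly, and reverses an arc between them. This *creates* two new adjacencies on the same four ends.

Write $G_v$ for the genome at node $v$, $[u,v]$ for the path from $u$ to $v$, and $D(u,v)$ for its length. Nothing we do depends on the names or signs of the genes, so we may take the root genome to be uniformly random. Each inversion is undone by another, so the transition matrix is symmetric. We may therefore generate the genomes outward from any node.

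We take $T$ to be unrooted, with $n\ge4$ and all interior degrees equal to three. Suppressing a root of degree two in the setting of [Adk10] leaves an edge shorter than $0.006$, which Theorem 1 allows. Put
$$\epsilon=f/100,\qquad R=\lceil 1/f\rceil,\qquad N_0=(60\cdot 9^R/\epsilon)^2,\qquad \beta=\exp(-2\epsilon^2N),$$
and assume $N\ge N_0$ throughout.

**Definition 1.** Fix a leaf $r$ and hang $T$ from it. For a node $c\ne r$, the *clade* $c$ is the rooted subtree formed by $c$ and its descendants. Paths and distances involving a clade refer to its root. The single leaf $r$ also counts as a clade.

A *candidate* is any rooted binary tree whose leaves are distinct taxa. It need not agree with $T$. Two candidates are *disjoint* if they share no taxon.

For sets of adjacencies, let
$$A\sqcap B=\begin{cases}A\cap B&\text{if }|A\cap B|\ge N/2,\\ \emptyset&\text{otherwise.}\end{cases}$$

**Definition 2.** Fix an order on the taxa. If a candidate $t$ has one or two leaves, its *learned set* $S_t$ is the genome of its least taxon. Otherwise, take the child of $t$ with more leaves, breaking ties by least taxon. Let $t_1,t_2$ be the children of that child, and let $t_3$ be the other child of $t$. Set
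$$S_t=(S_{t_1}\sqcap S_{t_2})\cup(S_{t_1}\sqcap S_{t_3})\cup(S_{t_2}\sqcap S_{t_3}).$$

## 4 Empirical Overlap Theorem

All the probability we need is in the following theorem, which is proved in Sections 6 and 7.

**Theorem 2.** *With probability at least $1-20n^2\beta$, the following hold.*

**(A)** *For all nodes $u,v$,*
$$|G_u\cap G_v|\le\big(\exp(-2\min\{D(u,v),1\})+3\epsilon\big)N.$$

**(B)** *Let $c$ be a clade and $x$ a node outside it. Let $I=G_x$, or let $I=G_x\setminus G_y$ for a neighbor $y$ of $x$ that is not on $[x,c]$. Then*
$$|I\setminus S_c|\le\big(2D(x,c)+0.03\big)|I|+\epsilon N.$$

**(C)** *There are sets $H_v\supseteq G_v$ with $|H_v\setminus G_v|\le\epsilon N$ such that $H_u\cap H_v\subseteq H_x$ whenever $D(u,v)\le1$ and $x\in[u,v]$.*

Sections 5 and 8 assume (A), (B), and (C), and are deterministic.

## 5 Sibling Test

We first show that every learned set belongs somewhere in $T$.

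**Lemma 1.** *Every candidate $t$ has a location $\ell(t)$, meaning a node in the subtree of $T$ spanned by the taxa of $t$ such that $S_t\subseteq H_{\ell(t)}$. For any candidates $s,t$:*

1. *$S_s\sqcap S_t\subseteq H_x$ for every $x\in[\ell(s),\ell(t)]$.*
2. *If $|S_s\cap S_t|\ge0.88N$, then $D(\ell(s),\ell(t))\le0.07$.*

*Proof.* Suppose that $s$ and $t$ have locations, at distance $d$. By (A) and (C),
$$|S_s\cap S_t|\le\big(\exp(-2\min\{d,1\})+5\epsilon\big)N.$$
Since $\exp(-0.14)<0.87$ and $\epsilon\le10^{-4}$, part 2 follows. If $d>1$, the bound gives $S_s\sqcap S_t=\emptyset$. If $d\le1$, then (C) applies. This proves part 1.

Locations now exist by induction. If $t$ has at most two leaves, take its least taxon. Otherwise take the median of $\ell(t_1),\ell(t_2),\ell(t_3)$. It lies on the path between any two of these nodes, so part 1 applies to all three terms of $S_t$. □

The location of a clade $c$ is inside $c$, and the location of a candidate disjoint from $c$ is outside $c$. For $c\ne r$, the path between these two locations therefore passes through both $c$ and its parent.

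**Definition 3.** Given a set $W$ of candidates, put
$$P_t=\bigcup_{w\in W\text{ disjoint from }t}S_t\sqcap S_w .$$
Disjoint candidates $s,t$ *pass the sibling test* if $|S_s\cap S_t|\ge0.88N$ and at most $2\epsilon N$ ends lie in two different adjacencies of $P_s\cup P_t$.

Let $s,t$ be disjoint clades other than $r$, and let $x$ be an inner node of $[s,t]$. A *witness* for $x$ is a clade $w\in W$ with $D(x,w)\le0.1$ that lies in the component of $T-x$ containing neither $s$ nor $t$.

**Lemma 2.** *Let $W$ be any set of candidates, and let $s,t$ be disjoint clades other than $r$.*

1. *If $s$ and $t$ are siblings, they pass the test.*
2. *If they pass, and every inner node of $[s,t]$ has a witness, then they are siblings.*

*Proof.* (1) Let $x$ be their parent. By (B), each of $S_s,S_t$ misses at most $(0.05+\epsilon)N$ adjacencies of $G_x$, so $|S_s\cap S_t|\ge0.88N$. By Lemma 1 and the observation after it, $P_s\cup P_t\subseteq H_x$. An end that lies in two adjacencies of $H_x$ lies in an adjacency of $H_x\setminus G_x$. There are at most $2\epsilon N$ such ends.

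(2) Lemma 1 gives $D(s,t)\le0.07$. If $s,t$ are not siblings, then $[s,t]$ has two consecutive inner nodes $x,y$, with $x$ nearer to $s$. The sets $I=G_x\setminus G_y$ and $I'=G_y\setminus G_x$ have the same size $b$ and cover the same $2b$ ends. By (A),
$$b\ge(1-\exp(-2f)-3\epsilon)N\ge fN=100\epsilon N.$$

Let $w$ be a witness for $x$. Both $s$ and $w$ are within $0.1$ of $x$. By (B), each of $S_s,S_w$ misses at most $(0.23+\epsilon)N$ adjacencies of $G_x$. Hence $|S_s\cap S_w|\ge N/2$, and so $S_s\cap S_w\subseteq P_s$. Applying (B) to $I$ now gives
$$|I\setminus P_s|\le0.46b+2\epsilon N.$$
By symmetry, the same bound holds for $|I'\setminus P_t|$. The number of ends covered by both $I\cap P_s$ and $I'\cap P_t$ is therefore at least
$$2b-4(0.46b+2\epsilon N)=0.16b-8\epsilon N\ge8\epsilon N.$$
Since $I$ and $I'$ are disjoint, the test fails, a contradiction. □

## 6 Bounding the Overlap of Two Genomes

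**Definition 4.** A random set $X$ is *$p$-sparse* if $\Pr[J\subseteq X]\le p^{|J|}$ for every fixed set $J$.

**Lemma 3.**

1. *The union of a $p$-sparse set and an independent $p'$-sparse set is $(p+p')$-sparse.*
2. *The majority of three independent $p$-sparse sets, meaning the set of elements in at least two of them, is $3p^2$-sparse.*
3. *If $X$ is $p$-sparse and $I$ is fixed with $|I|\le N$, then $\Pr\big[|X\cap I|>p|I|+\epsilon N\big]\le\beta$.*

*Proof.* For part 1, sum over the ways of assigning each element of $J$ to one of the two sets. For part 2, sum over the $3^{|J|}$ ways of assigning each element to two of the three sets.

For part 3, we may assume $p\le1$. For $\lambda\ge0$,
$$\mathbf E\,\mathrm e^{\lambda|X\cap I|}=\sum_{J\subseteq I}(\mathrm e^\lambda-1)^{|J|}\Pr[J\subseteq X]\le(1-p+p\mathrm e^\lambda)^{|I|}.$$
Hoeffding's lemma [Hoe63] states that $1-p+p\mathrm e^\lambda\le\exp(p\lambda+\lambda^2/8)$. Apply Markov's inequality with $\lambda=4\epsilon$. □

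Label the adjacencies of the starting genome $1,\dots,N$. At each inversion, pass the labels of the two cut adjacencies to the two new ones by any fixed rule. The pairs of labels cut by different inversions are then independent and uniform. A label stays on the same adjacency until it is cut.

**Lemma 4.** *Apply $k$ random inversions to a fixed genome.*

1. *The set of cut labels is $(2k/N)$-sparse.*
2. *The set of uncut labels is $\exp(-2k/N)$-sparse.*
3. *The set of created adjacencies is $(4\sqrt k/N)$-sparse.*

*Proof.* (1) One inversion cuts a given label with probability $2/N$, and two given labels with probability $1/\binom N2\le(2/N)^2$. Apply Lemma 3(1).

(2) One inversion avoids $j$ given labels with probability $\binom{N-j}2/\binom N2\le(1-j/N)^2\le\exp(-2j/N)$.

(3) We may assume $4\sqrt k/N\le1$. Fix $j\ge1$ adjacencies. To create an adjacency, an inversion must cut at both of its ends, so at any moment at most one inversion creates it. Whatever the past, each step therefore creates one of our adjacencies with probability at most $j/\binom N2$. Creating them all takes at least $i=\lceil j/2\rceil$ such steps, which has probability at most
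$$\binom ki\left(\frac j{\binom N2}\right)^i\le\left(\frac{4\mathrm ek}{N(N-1)}\right)^i\le\left(\frac{16k}{N^2}\right)^i\le\left(\frac{4\sqrt k}N\right)^j.\qquad\square$$

Put $q=4/\sqrt N$, so that $q\le\epsilon$. For $k\le N$, the created set is $q$-sparse.

*Proof of (A).* Generate the genomes from $u$. Consider the last $k=N\min\{D(u,v),1\}$ inversions on the way to $v$, and condition on everything before them. Each adjacency of $G_u\cap G_v$ either is uncut by these inversions or is created by one of them.

By Lemmas 3 and 4, except with probability $2\beta$, at most $(\exp(-2k/N)+\epsilon)N$ labels are uncut and at most $(q+\epsilon)N$ members of $G_u$ are created. There are fewer than $2n^2$ pairs of nodes, so (A) fails with probability at most $4n^2\beta$. □

## 7 Learning Ancestral Adjacencies

### 7.1 Recovered adjacencies

*Proof of (B).* Define $M_c$ like $S_c$, with $\cap$ in place of $\sqcap$. We first prove (B) for $M_c$.

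Generate the genomes from $x$. Let $C_z$ be the set of labels cut on the edge between a node $z$ and its parent. These sets are independent and $0.02$-sparse. For each clade $c$ we construct a $0.03$-sparse set $L_c$, determined by the cuts inside $c$, that contains the label of every adjacency in $G_c\setminus M_c$.

For a leaf, take $L_c=\emptyset$. If $c$ has two leaves, take $L_c=C_z$, where $z$ is its least taxon. Otherwise let $c_1,c_2,c_3$ be as in Definition 2, let $z$ be the parent of $c_1$ and $c_2$, and take
$$L_c=C_z\cup\operatorname{majority}\big(C_{c_1}\cup L_{c_1},\ C_{c_2}\cup L_{c_2},\ C_{c_3}\cup L_{c_3}\big).$$
An adjacency of $G_c$ whose label is outside $L_c$ belongs to at least two of the sets $M_{c_j}$, and hence to $M_c$. The seven sets in the formula depend on disjoint sets of edges. By Lemma 3, $L_c$ is sparse with parameter
$$0.02+3(0.05)^2\le0.03.$$

Now add to $L_c$ the labels cut on $[x,c]$. The result is $(2D(x,c)+0.03)$-sparse and contains the label of every adjacency in $G_x\setminus M_c$. It is independent of the set of labels of $I$, because the edge $xy$, if used, is neither in $c$ nor on $[x,c]$. Lemma 3(3) gives the desired bound except with probability $\beta$. There are fewer than $12n^2$ choices of $c$, $x$, and $I$, so (B) holds for the sets $M_c$ except with probability $12n^2\beta$.

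On this event, each $M_{c_j}$ misses at most $(0.07+\epsilon)N$ adjacencies of $G_c$. Any two of the three therefore share at least $N/2$ adjacencies. By induction, $S_c=M_c$ for every clade. □

### 7.2 Accidental adjacencies

The *tips* of a subtree are its nodes of degree at most one in that subtree.

**Definition 5.** A *bridge* for an adjacency $a$ is a subtree $Q$ of $T$ such that:

- the nodes of $Q$ whose genomes contain $a$ are exactly its tips;
- $Q$ has at most $R(m-1)$ edges, where $m=m(Q)$ is its number of tips.

Let $H_v$ be the set of adjacencies that have a bridge containing $v$.

*Proof of (C).* A single node whose genome contains $a$ is a bridge for $a$, so $G_v\subseteq H_v$.

*The inclusion.* Let $D(u,v)\le1$, so that $[u,v]$ has at most $R$ edges. Suppose that $a\in H_u\cap H_v$ but $a\notin H_x$ for some $x\in[u,v]$. Walk from $x$ toward $u$ until the first node $u'$ with $a\in H_{u'}$. If $a\in G_{u'}$, let $Q=\{u'\}$. Otherwise let $Q$ be any bridge for $a$ containing $u'$, and note that $u'$ is not one of its tips. Define $v'$ and $Q'$ in the same way on the other side.

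No node strictly between $u'$ and $v'$ lies in a bridge for $a$. These nodes therefore lack $a$, and they separate $Q$ from $Q'$. The tips of $Q\cup[u',v']\cup Q'$ are exactly those of $Q$ and $Q'$, and its number of edges is at most
$$R(m(Q)-1)+R+R(m(Q')-1)=R\big(m(Q)+m(Q')-1\big).$$
It is thus a bridge for $a$ containing $x$, a contradiction.

*The size.* Fix $v$, and generate the genomes outward from $v$, one node at a time in a fixed order. A *shape* is a subtree with $m\ge2$ tips and at most $R(m-1)$ edges that contains $v$ as a non-tip. Each shape with $m$ tips is traced by a walk of length $2R(m-1)$ from $v$, so there are at most $9^{R(m-1)}$ of them.

A *name* is a pair $(Q,i)$ consisting of a shape and a label. It denotes the adjacency with label $i$ at the first tip of $Q$ to be generated. Give it weight $q^{m(Q)-1}$. The total weight of all names is
$$\mu\le N\sum_{m\ge2}(9^Rq)^{m-1}\le8\cdot9^R\sqrt N\le\epsilon N/\mathrm e^2,$$
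by the choice of $N_0$.

If $a\in H_v\setminus G_v$, then a bridge for $a$ containing $v$ is a shape, and $a$ is created on the edge entering each of its tips. Put $h=\lceil\epsilon N\rceil$. If $|H_v\setminus G_v|\ge h$, it follows that some $h$ names denote distinct adjacencies, each created on the edge entering every tip of its shape after the first.

Fix $h$ names. When a node is generated, the adjacencies required on its entering edge are already determined. If there are $j$ of them and they are distinct, Lemma 4(3) says that all are created with conditional probability at most $q^j$. So the probability that these names have the stated property is at most the product of their weights. Summing over sets of $h$ names,
$$\Pr\big[|H_v\setminus G_v|\ge h\big]\le\frac{\mu^h}{h!}\le\left(\frac{\mathrm e\mu}h\right)^h\le\mathrm e^{-h}\le\beta.$$
Hence (C) fails with probability at most $2n\beta$. □

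The three failure probabilities sum to at most $20n^2\beta$, which proves Theorem 2.

## 8 The Algorithm

To *join* two candidates is to make them the children of a new root. Passing pairs may be joined in any order.

```
RECONSTRUCT
1  W = all one-leaf trees
2  repeat ⌈log₂ n⌉ times
3      F = all one-leaf trees except r
4      while some s, t in F pass the sibling test with respect to W
5          replace s and t in F by their join
6      W = {r} ∪ {every tree that belonged to F during this round}
7  if F is a single tree, attach r to its root and return the result
8  otherwise report failure
```

Let $W_i$ be the set $W$ after $i$ rounds. A *subclade* of $u$ is a clade contained in $u$, possibly $u$ itself.

**Lemma 5.** *Let $u\ne r$ be a clade. Suppose that, at the end of a round, every tree in $F$ that shares a taxon with $u$ is a subclade of $u$. Then $u\in F$.*

*Proof.* These subclades partition the taxa of $u$. If there are several, take one whose root is the most edges below $u$. Its sibling is also among them. The two pass the test by Lemma 2(1), so the round has not ended. □

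**Lemma 6.** *Every clade $u$ with at most $2^i$ leaves has a subclade $c\in W_i$ with $D(u,c)\le0.07$.*

*Proof.* This is clear for leaves, and hence for $i=0$. Let $i\ge1$, and let $u$ be a clade with at least two and at most $2^i$ leaves.

Each subclade of $u$ either is a leaf or has a child with at most $2^{i-1}$ leaves. By induction, it contains a clade of $W_{i-1}$ within $0.08$ of its root. This gives:

> $(*)$ If $s,t$ are disjoint subclades of $u$, then every inner node $x\ne u$ of $[s,t]$ has a witness in $W_{i-1}$.

Indeed, the component of $T-x$ containing neither $s$ nor $t$ contains either a child of $x$ or the sibling of $x$. That node is the root of a subclade of $u$ and is within $0.02$ of $x$.

Suppose now that no subclade within $0.07$ of $u$ ever belongs to $F$ in round $i$. We claim that, throughout the round, every tree in $F$ that shares a taxon with $u$ is a subclade of $u$. This holds at the start. Suppose it holds when such a subclade $s$ is joined to a tree $t$. There are two cases.

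*Case 1: $t$ is disjoint from $u$, or $t$ is a subclade of $u$ with $u\in[s,t]$.* Then $[\ell(s),\ell(t)]$ contains $[s,u]$. Lemma 1(2) gives $D(s,u)\le0.07$, which we have excluded.

*Case 2: $t$ is a subclade of $u$ and $u\notin[s,t]$.* By $(*)$ and Lemma 2(2), $s$ and $t$ are siblings. Their join is again a subclade of $u$.

This proves the claim. Lemma 5 then puts $u$ itself in $F$, contrary to our supposition. □

*Proof of Theorem 1.* By Theorem 2, conditions (A), (B), and (C) hold with probability at least $1-20n^2\exp(-f^2N/5000)$. Assume that they do.

Let $u$ be the child of $r$, and consider the last round, $i=\lceil\log_2n\rceil$. The clade $u$ has fewer than $2^i$ leaves, so $(*)$ applies to it. Whenever $u$ itself is an inner node of $[s,t]$, it has the witness $r$. By Lemma 2(2) and induction on the joins, every join in this round is between sibling clades. By Lemma 5, the round ends with $F=\{u\}$, and attaching $r$ gives $T$. The running time is verified in the next section. ∎

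## 9 Implementation

Every learned set is a matching. This follows by induction, because any two adjacencies of $S_t$ lie in a common $S_{t_j}$. We store $S_t$ and its subset $P_t$ as arrays indexed by the ends, so each set operation and each sibling test takes $O(N)$ time.

A round handles fewer than $2n$ trees, and $|W|<2n$. For each tree we record which members of $W$ are disjoint from it. This costs $O(n^2)$ for all the leaves together and $O(n)$ per join.

When a tree $t$ enters $F$, we compute $S_t$ and $P_t$ and test $t$ against the rest of $F$, in $O(nN)$ time. The outcomes do not change during the round, so we keep passing pairs in a queue and discard those with a member that has left $F$. A round costs $O(n^2N)$, and the total is $O(n^2N\log n)$.

## 10 Related Work

The reconstruction theorem is due to Adkins [Adk10], as is the plan of learning ancestral adjacencies by recursive majority and treating lost and accidental adjacencies separately. He votes among four subtrees where we vote among three. The labels in Section 6 are a form of the box model of Wang [Wan02], which Adkins also uses. The majority of three adjacency sets is the single-cut-or-join median of Feijão and Meidanis [FM11].

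Mossel [Mos04] used recursive majority to reconstruct balanced trees from $O(\log n)$ independent characters. Daskalakis, Mossel, and Roch [DMR11] treated general trees with discretized edge lengths. They join apparent siblings, test them against nearby witnesses, and later detect and remove wrong joins. We take the use of witnesses from them, and replace the repair step by restarting. Mihaescu, Hill, and Rao [MHR08] instead maintain a forest of correct, edge-disjoint subtrees with estimated edge lengths.

Mossel and Steel [MS04] proved a logarithmic bound for independent characters in which no state arises twice, and discussed the connection with gene order in [MS05]. In their model, two states of one character, each shared by a pair of taxa, certify a quartet. The count of ends in our sibling test is a robust version of that certificate. Spurious states in large finite alphabets are controlled by Mossel, Roch, and Sly [MRS11], again for independent characters.

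Lemma 3(3) is the generalized Chernoff bound of Panconesi and Srinivasan [PS97]. Sparse sets also appear in fault-tolerant computation as local stochastic noise [Got14], and our count of bridges is a union bound of the usual Peierls type.
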